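# How Much Effect Variation Survives Confounding? Sharp Guarantees for Decisions Made with Observational Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model trained on confounded data can rank individuals correctly by their treatment effects. Fernández-Loría and Provost (2025) give a sufficient condition for this, but the condition requires outcomes that are linear in the confounder and does not say whether the ranking signal is strong enough to survive estimation noise. We determine the strength of that signal. Under shape restrictions that allow nonlinear responses, interactions, and binary outcomes, if all propensity scores are at least $p\ge 1/2$, the confounded estimand retains at least a fraction $\kappa(p)=(2p-1)/(2p^2)$ of every difference in effects. This fraction is the best possible, and it requires no bound on the strength of confounding. We also compute the exact local worst case for general response shapes and replace the earlier condition with a necessary and sufficient one. When estimation errors share a common shape, normal or not, an observational model stochastically dominates an experimental one at every budget once their variance ratio is at most $\kappa(p)^2$. Finally, we bound the loss from targeting with confounded estimands when rankings are not preserved.

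**Keywords:** causal decision making • confounding bias • effect ranking • observational data • selection models

## 1. Introduction

Organizations that allocate advertisements, discounts, or medical care usually need to know who benefits most. For this purpose, a biased estimate can be as useful as an unbiased one. Because confounded records are often abundant and experiments are small, it matters when the records are enough.

Fernández-Loría and Provost (2025), hereafter FP, address this question with two theorems. The first says that an observational model (OM) beats an experimental model (EM) when its variance advantage outweighs its bias, which is unknown. The second gives a selection model in which confounding preserves the ranking of effects. The two results do not connect. A preserved ranking could be compressed so much that slight noise destroys it, so the second theorem does not supply the quantity that the first one needs.

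This paper supplies that quantity and strengthens both theorems. We make four contributions:

1. We prove that confounding retains at least a fraction $\kappa(p)=(2p-1)/(2p^2)$ of each difference in effects and that no larger fraction is valid (Theorem 1). The result needs neither linearity nor additivity, and the selection noise need not be symmetric or have a log-concave density. It covers logit and probit outcomes (Corollary 1), whereas FP's ranking theorem has no instance with a bounded outcome.

2. We find the least favorable selection noise for general response shapes (Theorem 2). In FP's own model, we give a necessary and sufficient condition for rank preservation (Theorem 3).

3. We obtain a sharp criterion for preferring OM to EM that involves neither the unknown bias nor normality (Theorem 4). It also applies to allocation under quotas.

4. We weaken FP's consistent moderation assumption to positive dependence. Rankings can then be wrong, but the confounded estimand still secures an explicit share of the optimal targeting gain at every budget (Theorem 5).

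Section 2 describes the setting and earlier work. Section 3 quantifies the variation that survives confounding, and Section 4 derives the consequences for decisions. Section 5 discusses limitations. All proofs are in the appendix.

## 2. Causal Estimation Under Selection

### 2.1. Effects and Confounded Estimands

Let $X$ be the features, $Y^0,Y^1$ the potential outcomes, and $Y=Y^T$ the observed outcome. As in FP, treatment is determined by an unobserved index:
$$T=\mathbf 1[U>0],\qquad U=\mu(X)+\xi,\qquad \xi\perp X.$$
The propensity score $p(x)=\mathbb P[T=1\mid X=x]$ lies in $(0,1)$.

We call $R_t(u,x)=\mathbb E[Y^t\mid U=u,X=x]$ the *responses*. Throughout, they are continuously differentiable in $u$, with slopes $R_t'$ of at most polynomial growth. The conditional average treatment effect (CATE) and the confounded estimand are
$$h(x)=\mathbb E[Y^1-Y^0\mid x],\qquad c(x)=\mathbb E[Y\mid T=1,x]-\mathbb E[Y\mid T=0,x].$$
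We abbreviate $h(x_i)$, $c(x_i)$, and $\mu(x_i)$ as $h_i$, $c_i$, and $\mu_i$.

### 2.2. The Benchmark Results

FP's Theorem 1 concerns normally distributed estimates, with EM unbiased. Let $\tau$ be the decision threshold, $m=h-\tau$ the margin, $b$ the negative of OM's bias, and $\gamma$ the ratio of OM's variance to EM's. Then OM has the lower decision error if
$$b/m<1-\sqrt\gamma. \tag{1}$$

FP's Theorem 2 uses three assumptions, which we write with constants $a\neq0$ and $r$:

- **(L1)** The density $f$ of $\xi$ is symmetric and log-concave, with $f'>0$ on $(-\infty,0)$.
- **(L2)** $R_1(u,x)-R_0(u,x)=au+A(x)$ and $R_0(u,x)=rau+B(x)$.
- **(L3)** If $\mu_i>\mu_j$, then $a\,(A(x_i)-A(x_j))\ge0$.

In FP's notation, $a=\alpha_u^\Delta$ and $r=\alpha_u^b/\alpha_u^\Delta$. Their theorem states that $c_i>c_j$ implies $h_i>h_j$ provided that
$$r\,(p(x)-1/2)>0\quad\text{for all }x. \tag{2}$$
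Under (L1), $U$ has full support, so (L2) makes the responses unbounded. The theorem therefore excludes binary outcomes such as visits or purchases.

### 2.3. Closely Related Work

Criterion (1) builds on Friedman (1997) and Fernández-Loría and Provost (2022). Fernández-Loría and Loría (2025) give conditions under which a score orders effects through a latent trait. Fernández-Loría, Hou, and Loría (n.d.) show that, with equally distributed errors, a bias that is nondecreasing in the effect improves prioritization at every capacity. They verify this alignment for baseline predictions in a threshold model. Our Theorem 4 applies their amplification idea after rescaling. The new ingredient is the sharp scale factor for confounded estimands, whose bias can be opposed to the effect.

Goldberger (1983) and Heckman and Honoré (1990) study selection bias with nonnormal errors. For log-concave densities, the derivative of a truncated mean with respect to the truncation point lies in $[0,1]$. This classical fact already yields the sufficiency of $-1\le r\le0$ in our Theorem 3, but it gives no positive constant. Our calculations use quantile weights in the spirit of Heckman and Vytlacil (2005).

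Confounding-robust policy learning (Kallus and Zhou 2018) obtains guarantees by bounding the strength of confounding. We restrict its shape instead. To our knowledge, the sharp bounds below are new.

## 3. Effect Variation That Survives Confounding

### 3.1. How Much Variation Is Preserved?

One shape property takes the place of linearity. We say that a function $\varphi$ *leans right at* $\ell$ if
$$\varphi(u)\le\varphi(u')\quad\text{whenever } u\le u' \text{ and } u+u'\le 2\ell .$$
This is the reflection inequality used in the method of moving planes (Gidas et al. 1979). It holds for every nondecreasing function and for every symmetric unimodal function centered at or above $\ell$. It is preserved by positive mixtures and by lowering $\ell$.

**3.1.1. Assumption 1: Shape of the Selection Noise.** The noise $\xi$ has median zero. Its density $f$ is continuous and positive on an open interval and zero elsewhere. Let $Q$ be its quantile function and $J=Q'=1/f(Q)$. For $v\in(0,1/2]$,
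$$J(v)\text{ is nonincreasing},\qquad vJ(v)\text{ is nondecreasing},\qquad J(1-v)\le J(v). \tag{3}$$

The first two conditions say that, below the median, the density is nondecreasing and the distribution function is log-concave. The third allows symmetry or left skew, in the manner of van Zwet (1979). Condition (L1) implies all three, because a log-concave density has a log-concave distribution function (Bagnoli and Bergstrom 2005).

**3.1.2. Assumption 2: Nonlinear Dependence on the Confounder.** For all $x$ and $x'$, the slopes $R_0'(\cdot,x)$ and $R_1'(\cdot,x)$ are nonnegative and lean right at $\mu(x')$. In addition, $R_0'(u,x)\le R_1'(u,x)$ for $u\le0$.

This holds under (L2) with $a>0$ and $r\ge0$. It also holds whenever the baseline and the effect are nondecreasing and convex in $u$, and it admits S-shaped responses.

**3.1.3. Assumption 3: Consistent Moderation with Interactions.** Any two feature vectors can be labeled so that $\mu_i\ge\mu_j$, each difference $D_t=R_t(\cdot,x_i)-R_t(\cdot,x_j)$ leans right at $\mu_i$, and
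$$h_j\le h_{ij}\le h_i,\qquad\text{where } h_{ij}=\mathbb E\big[(R_1-R_0)(\mu_i+\xi,\,x_j)\big].$$

The quantity $h_{ij}$ is the effect that $j$ would have with $i$'s selection index. The assumption thus requires the indirect and direct pathways to agree. Under (L2) with $a>0$, each $D_t$ is constant and the assumption reduces to (L3).

**Theorem 1.** *Suppose that Assumptions 1–3 hold and that $p(x)\ge p_0\ge1/2$ for all $x$. Whenever $h_i>h_j$,*
$$c_i-c_j\ \ge\ \kappa(p_0)\,(h_i-h_j),\qquad \kappa(p)=\frac{2p-1}{2p^2}. \tag{4}$$
*For every $p_0\in[1/2,1)$, the constant is the best possible, even among models that satisfy (L1)–(L3) and (2).*

The function $\kappa$ increases from $0$ to $1/2$, and it does so quickly: $\kappa(0.6)\approx0.28$, $\kappa(0.75)\approx0.44$, and $\kappa(0.82)\approx0.48$. The bound uses only the propensity score, however large the bias in $c$ may be.

Some restriction on skew is needed. With exponential noise, $\mathbb E[U\mid U>0]$ does not change with $\mu$, whereas $\mathbb E[U\mid U\le0]$ increases. Under (L2) with $a,r>0$ and constant $A$, the ranking is then reversed at every propensity.

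### 3.2. Binary Outcomes

Let $G$ be a distribution function with a continuous density $g$ that is symmetric and unimodal about zero, such as the logistic or normal. Consider
$$\mathbb P[Y^t=1\mid U=u,X=x]=G\big(\theta u+\nu(x)+t\,\delta(x)\big),\qquad\theta>0,\quad\delta(x)\ge0. \tag{5}$$

**Corollary 1.** *In model (5), let $\xi$ be symmetric and satisfy Assumption 1. Suppose that, of any two individuals, one has weakly larger values of $\mu$, $\nu$, and $\delta$. If*
$$p(x)\ge p_0\ge 1/2\quad\text{and}\quad\mathbb P[Y=1\mid T=1,x]\le1/2\qquad\text{for all }x, \tag{6}$$
*then (4) holds for every $\theta$. The constant remains the best possible in this class.*

Both conditions in (6) can be checked with observational data. Neither link function needs to be known.

### 3.3. The Worst Case for General Responses

When Assumption 2 fails, the worst case can still be computed. Fix a pair of responses. Let $C(\mu)$ and $H(\mu)$ be the confounded estimand and the CATE as functions of the selection index. Describe the responses by their *slope profiles*
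$$\rho_t(v)=R_t'(\mu+Q(v)),$$
which give the slopes at each quantile of the confounder. Then $H'=\int_0^1(\rho_1-\rho_0)$ for every noise distribution, whereas $C'$ depends on that distribution. At propensity $p\ge1/2$, put $q=1-p$ and
$$w(v)=\frac{\min\{\max\{v,q\},p\}-q}{p^2},\qquad d(v)=\frac{\rho_1(1-v)}{p^2}-\frac{\rho_0(v)}{q^2}. \tag{7}$$

**Theorem 2.** *Fix $p\in[1/2,1)$ and continuous profiles $\rho_0,\rho_1$ on $[0,1]$ with $\rho_1\ge0$. The equation*
$$V'(v)=d(v)+\frac{\max\{-V(v),0\}}{v},\qquad V(0)=0,$$
*has a unique Lipschitz solution on $[0,q]$. Over all noise distributions that satisfy Assumption 1, with responses that have these profiles at propensity $p$,*
$$\min C'=\int_0^1\rho_1w\,dv+q\int_0^q d(v)\,dv-qV(q). \tag{8}$$

Thus $C'\ge0$ under every admissible noise distribution if and only if the right side of (8) is nonnegative. The baseline response does not even have to be monotone.

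### 3.4. When Exactly Are Rankings Preserved?

In FP's model, the answer has a closed form for all signs and all propensities. Define
$$k(p,r)=\begin{cases}\min\{1/2,\ (1+r)\,\kappa(p)\},&p\ge1/2,\\[2pt] \min\{1/2,\ -r\,\kappa(1-p)\},&p\le1/2.\end{cases}$$

**Theorem 3.** *Fix $a\ne0$, $r\in\mathbb R$, and an interval $P\subseteq(0,1)$ of positive length. Consider all models that satisfy (L1)–(L3) with these constants and have all propensities in $P$. The implication $c_i>c_j\Rightarrow h_i>h_j$ holds in all of them if and only if $k(p,r)\ge0$ for all $p\in P$. In that case,*
$$\inf\frac{c_i-c_j}{h_i-h_j}=\inf_{p\in P}k(p,r),$$
*where the left infimum is over these models and all pairs with $h_i\ne h_j$.*

Table 1 compares this with condition (2). For $-1\le r\le0$, propensity scores need not lie on one side of $1/2$. For other values of $r$, the threshold $1/2$ cannot be moved without more knowledge of the noise.

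**Table 1.** Propensities at Which Rankings Are Guaranteed Under (L1)–(L3)

| Baseline slope relative to effect slope | FP (sufficient) | Theorem 3 (exact) |
|---|---|---|
| $r>0$ | $p>1/2$ | $p\ge1/2$ |
| $r=0$ | No guarantee | All $p$ |
| $-1\le r<0$ | $p<1/2$ | All $p$ |
| $r<-1$ | $p<1/2$ | $p\le1/2$ |

## 4. Implications for Decision Making

### 4.1. Choosing Between Observational and Experimental Models

For a finite set of individuals, write the two vectors of estimates as
$$\hat h_{EM}=h+Z,\qquad \hat h_{OM}=c+\sqrt\gamma\,Z',\qquad\gamma>0,$$
where $Z$ and $Z'$ have the same joint distribution. That distribution is arbitrary, so errors may be skewed, heavy-tailed, and dependent across individuals.

We consider threshold rules and *greedy allocation*. Greedy allocation goes down the list of estimates, with ties broken in a fixed order, and treats each individual whose addition keeps the treated set feasible. We let the feasible sets be the independent sets of any matroid. Examples are an overall budget and a budget combined with quotas for disjoint groups.

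**Theorem 4.** *Under the assumptions of Theorem 1, suppose that*
$$\sqrt\gamma\le\kappa(p_0). \tag{9}$$

*(a) Let $h(x_0)=\tau$. If EM uses the threshold $\tau$ and OM uses $c(x_0)$, every individual with $h\neq\tau$ is at most as likely to be misassigned by OM as by EM. This part needs only equal marginal distributions, and $\gamma$ may vary across individuals.*

*(b) Under greedy allocation with any matroid constraint, the sum of the CATEs of those treated by OM first-order stochastically dominates the corresponding sum for EM.*

*(c) If instead $\sqrt\gamma>\kappa(p_0)$, both conclusions fail in some model with normal errors that satisfies (L1)–(L3), (2), and $p(x)\ge p_0$.*

In the terms of (1), the calibrated threshold gives $b/m\le1-\kappa(p_0)$, and this is the exact worst case. Part (a) requires a marginal individual $x_0$, which may take outside information to locate. Part (b) requires no calibration.

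For binary outcomes, the variance ratio can also be bounded without knowing the confounding.

**Corollary 2.** *In the setting of Corollary 1, estimate the effect at $x$ by differences in means of independent records. Let OM use $Np$ treated and $N(1-p)$ untreated records, where $p=p(x)$, and let EM use $n/2$ records in each arm. Then*
$$\gamma\le\frac{n}{2N\min\{p^2,\,1-p\}}.$$

For example, suppose that propensities lie between 82% and 90%. Then $N\ge23n$ gives $\gamma<0.218<\kappa(0.82)^2$. Under FP's normal approximation, 23 confounded records are therefore worth at least one randomized record for the decisions in part (a), whatever the value of $\theta$.

### 4.2. Targeting Without Consistent Moderation

Both (L3) and Assumption 3 force effects to be ordered by the propensity score. This excludes even the simple case in which a moderator is independent of selection.

We therefore require only that $\mu(X)$ and $A(X)$ be *associated* (Esary et al. 1967). This means that any two coordinatewise nondecreasing functions of the pair have nonnegative covariance whenever it exists. Association holds under (L3) with $a>0$, and it also holds under independence.

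Fix a budget $\beta\in(0,1)$. Let $\pi_s(x)$ be the probability of treatment when the top fraction $\beta$ by a score $s$ is treated, with ties randomized. The gain over random targeting is
$$\operatorname{Gain}(s)=\mathbb E[\pi_s(X)h(X)]-\beta\,\mathbb E[h(X)].$$

**Theorem 5.** *Suppose that Assumption 1 and (L2) hold with $a>0$, $r>-1$, and $p(x)\ge p_0\ge1/2$. If $\mu(X)$ and $A(X)$ are integrable and associated, then at every budget*
$$\operatorname{Gain}(c)\ \ge\ \frac{k(p_0,r)}{\max\{1,1+r\}}\ \operatorname{Gain}(h).$$
*For $r\le0$, the constant is the best possible, even under independence.*

For example, with selection on the effect alone ($r=0$) and propensities of at least 75%, targeting by the confounded estimand secures at least $4/9$ of the optimal gain.

## 5. Discussion

### 5.1. Practical Implications

FP propose checking whether propensity scores lie on one side of 50%. Our results make that check quantitative. The distance from 50% determines how much signal is guaranteed and how large a variance advantage makes the observational model preferable. Table 1 also identifies a range of biases for which the check is unnecessary.

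### 5.2. Limitations and Future Developments

Our structural assumptions concern an unobserved variable and cannot be verified from observational data alone. Theorem 4(b) requires the two error vectors to agree in distribution up to one scale factor, which learned models will satisfy only approximately. Theorem 5 is limited to linear responses, and we have not shown that its constant is optimal for $r>0$. Settings with more than two treatments remain open.

## Appendix A. Proofs

Throughout, Assumption 1 holds, $p$ is the propensity at index $\mu$, and $q=1-p$. Hence $\mu=-Q(q)$. By (3), $J(1-v)\le J(v)\le J(1/2)/(2v)$ for $v\le1/2$. So $Q$ grows at most logarithmically at both ends, and $\xi$ has all moments. These bounds justify the differentiation under the integral and the uses of Fubini's theorem below.

**Lemma A.1.** *Let $\tilde J(v)=J(v)/J(q)$. Then*
$$C'(\mu)=\int_q^1\rho_1(v)\,\frac{p-(1-v)\tilde J(v)}{p^2}\,dv-\int_0^q\rho_0(v)\,\frac{q-v\tilde J(v)}{q^2}\,dv. \tag{A.1}$$

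**Proof.** Write $C=M_1-M_0$, where
$$M_1=\frac1p\int_{-\mu}^\infty R_1(\mu+z)f(z)\,dz,\qquad M_0=\frac1q\int_{-\infty}^{-\mu}R_0(\mu+z)f(z)\,dz.$$
Because $dp/d\mu=f(-\mu)=1/J(q)$,
$$M_1'=\frac1p\int_q^1\rho_1-\frac{M_1-R_1(0)}{pJ(q)},\qquad M_0'=\frac1q\int_0^q\rho_0-\frac{R_0(0)-M_0}{qJ(q)}.$$
We have $R_t(\mu+Q(v))-R_t(0)=\int_q^v\rho_tJ$. Fubini's theorem then gives
$$M_1-R_1(0)=\frac1p\int_q^1(1-v)\rho_1J\,dv,\qquad R_0(0)-M_0=\frac1q\int_0^qv\rho_0J\,dv.$$
Substituting these yields (A.1). □

**Lemma A.2.** *Let $p\ge1/2$, and put $y(v)=v\tilde J(v)$ on $(0,q]$. Then $v\le y(v)\le q$. If $\rho_1\ge0$, then*
$$C'\ \ge\ \int_0^1\rho_1w\,dv+\int_0^q\big(q-y(v)\big)\,d(v)\,dv. \tag{A.2}$$
*If $\xi$ is symmetric and $J$ is constant on $[q,p]$, equality holds whatever the sign of $\rho_1$.*

**Proof.** The bounds on $y$ follow from the first two conditions in (3).

Conditions (3) also give $\tilde J\le1$ on $[q,p]$. On that interval, the weight of $\rho_1(v)$ in (A.1) is therefore at least $(v-q)/p^2=w(v)$.

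For $v<q$, we have $v\tilde J(1-v)\le y(v)$. The weight of $\rho_1(1-v)$ is therefore at least
$$\frac{p-y(v)}{p^2}=w(1-v)+\frac{q-y(v)}{p^2}.$$
The weight of $\rho_0(v)$ is exactly $-(q-y(v))/q^2$, and $w=0$ on $(0,q)$. Summing gives (A.2). In the stated equality case, each bound on a weight is an equality. □

The constant $\kappa$ enters through the following properties of $w$, which are immediate from (7):
$$w\text{ is nondecreasing},\qquad w(v)+w(1-v)=2\kappa(p),\qquad\int_0^1w=\kappa(p). \tag{A.3}$$

**Lemma A.3.** *Let $\varphi$ be continuous, of polynomial growth, and leaning right at some $\ell\ge\mu$. Put $\psi(v)=\varphi(\mu+Q(v))$. On $(0,1/2]$, $\psi$ is nondecreasing and $\psi(v)\le\psi(1-v)$. Moreover, for $q\le1/2$,*
$$\frac1q\int_0^q\psi\ \le\ \int_0^1\psi\ \le\ \frac1p\int_q^1\psi. \tag{A.4}$$

**Proof.** For $v\le1/2$, we have $Q(v)\le0$ and $Q(1-v)=\int_v^{1/2}J(1-s)\,ds\le-Q(v)$. The definition of leaning gives the first two claims. They imply
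$$\frac1q\int_0^q\psi\le2\int_0^{1/2}\psi\le\int_0^1\psi .$$
The second inequality in (A.4) follows because the middle term is a weighted average of the outer two. □

**Lemma A.4.** *Under (L2) with $a>0$, let $K=C'/a$.*

*(i) If $p\ge1/2$ and $r\ge-1$, then $k(p,r)\le K\le\max\{1,1+r\}$.*

*(ii) For a fixed symmetric noise distribution, $K(p,r)=K(1-p,-1-r)$. The same identity holds for $k$.*

*(iii) For any $p\in(0,1)$, $r\in\mathbb R$, and $\varepsilon>0$, there is a two-individual model that satisfies (L1)–(L3) with $A=0$, has both propensities within $\varepsilon$ of $p$, and has $(c_i-c_j)/(h_i-h_j)$ within $\varepsilon$ of $k(p,r)$.*

**Proof.** (i) Here $\rho_1=a(1+r)$ and $\rho_0=ar$. Put $I=\int_0^q(q-y)$, so that $0\le I\le q^2/2$. By (A.2) and (A.3),
$$K\ \ge\ (1+r)\kappa(p)+I\left(\frac{1+r}{p^2}-\frac r{q^2}\right). \tag{A.5}$$
The right side is affine in $I$. It equals $(1+r)\kappa(p)$ at $I=0$. It equals $1/2$ at $I=q^2/2$, because $\kappa(p)+q^2/(2p^2)=1/2$. This proves the lower bound.

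For the upper bound, write $K=(1+r)e_1-re_0$, where $e_1$ and $e_0$ are the derivatives in $\mu$ of $\mathbb E[U\mid U>0]$ and $\mathbb E[U\mid U\le0]$. The weights in (A.1) give $e_1\le1$ and $e_0=I/q^2\in[0,1/2]$. Hence $K\le1+r+\max\{-r,0\}=\max\{1,1+r\}$.

(ii) Symmetry gives $e_1(p)=e_0(1-p)$, which implies the identity for $K$. For $k$, it follows from the definition.

(iii) By (ii), it suffices to construct symmetric noise with $K=k(p,r)$ when $p\ge1/2$. Uniform noise has $y(v)=v$, so $I=q^2/2$. The density
$$f_p(z)=\exp\left(-\frac{\max\{|z|-(p-1/2),\,0\}}{q}\right) \tag{A.6}$$
has $J(v)=q/v$ on $(0,q]$, so $y=q$ and $I=0$. Both densities are symmetric, log-concave, and constant between the quantiles $q$ and $p$. They therefore give equality in (A.5) for every real $r$, and one of them has $K=k(p,r)$.

Take that distribution and two sufficiently close indices, one of which has propensity $p$. The difference quotient is then as close to $K$ as desired.

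To meet (L1), add an independent $N(0,\sigma^2)$ variable to $\xi$. The new density is symmetric, positive, and real analytic. It is log-concave because convolution preserves log-concavity (Saumard and Wellner 2014). If its derivative vanished at some $z<0$, log-concavity would make it constant on $[z,0]$, and analyticity would make it constant everywhere. So (L1) holds. Finally, $\mathbb P[U=0]=0$, so dominated convergence shows that the two propensities and the two confounded estimands converge as $\sigma\to0$. □

**Proof of Theorem 1.** Let $h_i>h_j$. The labeling in Assumption 3 must agree with this order. Form $C$ and $H$ from the responses of $x_j$, and fix $\mu\in[\mu_j,\mu_i]$. Then $p\ge p_0$, and Lemma A.3 applies to $\rho_0$ and $\rho_1$. Write $\kappa=\kappa(p)$.

*Step 1: $C'\ge\kappa H'$.* By (A.3) and Lemma A.3,
$$\int_0^1\rho_1(w-\kappa)=\int_0^{1/2}\big(\rho_1(1-v)-\rho_1(v)\big)\big(\kappa-w(v)\big)\,dv\ \ge\ 0. \tag{A.7}$$
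For $v\le q$, we have $\mu+Q(v)\le0$, so $\rho_1(1-v)\ge\rho_1(v)\ge\rho_0(v)\ge0$. Consequently,
$$d(v)\ge\rho_0(v)\left(\frac1{p^2}-\frac1{q^2}\right)=-\frac{2\kappa}{q^2}\,\rho_0(v).$$
It follows that
$$\int_0^q(q-y)\,d(v)\,dv\ \ge\ -\frac{2\kappa}{q^2}\int_0^q(q-v)\rho_0\,dv\ \ge\ -\frac\kappa q\int_0^q\rho_0\ \ge\ -\kappa\int_0^1\rho_0. \tag{A.8}$$
The first inequality uses $0\le q-y\le q-v$. The second is Chebyshev's integral inequality, as $q-v$ decreases and $\rho_0$ is nondecreasing on $(0,q]$. The third is (A.4). Inserting (A.7) and (A.8) into (A.2) gives $C'\ge\kappa\int_0^1(\rho_1-\rho_0)=\kappa H'$.

*Step 2: $C'\ge\kappa(p_0)H'$.* Apply Step 1 with both responses equal to $R_1$. This shows that (A.1) is nonnegative when $\rho_0$ is replaced by $\rho_1$. Restoring $\rho_0\le\rho_1$ on $(0,q)$ can only increase (A.1), because $q-y\ge0$. Hence $C'\ge0$, which proves the claim when $H'<0$. When $H'\ge0$, the claim follows from Step 1 because $\kappa(\cdot)$ is increasing. Integrating over $[\mu_j,\mu_i]$ gives
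$$C(\mu_i)-c_j\ \ge\ \kappa(p_0)\,(h_{ij}-h_j).$$

*Step 3: The direct pathway.* Let $U=\mu_i+\xi$. Applying (A.4) to $D_1$ and $D_0$ gives
$$c_i-C(\mu_i)=\mathbb E[D_1(U)\mid U>0]-\mathbb E[D_0(U)\mid U\le0]\ \ge\ \mathbb E[D_1(U)-D_0(U)]=h_i-h_{ij}.$$
Since $h_i-h_{ij}\ge0$ and $\kappa(p_0)\le1$, adding the last two displays proves (4).

*Sharpness.* Apply Lemma A.4(iii) with $r>0$ and $p>p_0$. For small $\varepsilon$, the resulting models satisfy (2), Assumptions 1–3, and the propensity bound. As $r\downarrow0$ and $p\downarrow p_0$, we have $k(p,r)\to\kappa(p_0)$. □

**Proof of Corollary 1.** Put $\bar G(z)=\mathbb E[G(z+\theta\xi)]$. A convolution of symmetric unimodal distributions is symmetric and unimodal (Wintner's theorem; see Dharmadhikari and Joag-Dev 1988). Hence $\bar G$ is convex on $(-\infty,0]$ and exceeds $1/2$ on $(0,\infty)$. Since $R_1$ is nondecreasing in $u$,
$$\bar G(\theta\mu+\nu+\delta)=\mathbb P[Y^1=1\mid x]\le\mathbb P[Y=1\mid T=1,x]\le1/2.$$
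Thus $\theta\mu+\nu+\delta\le0$ for every individual. Applying this to the larger of any two individuals gives
$$\theta\mu(x')+\nu(x)+t\delta(x)\le0\quad\text{for all }x,\ x',\ t. \tag{A.9}$$

The function $u\mapsto g(\theta u+s)$ leans right at $\ell$ whenever $\theta\ell+s\le0$. By (A.9), the slopes therefore lean right as Assumption 2 requires. Also, $\mu\ge0$ because $p\ge1/2$. For $u\le0$, we thus have $\theta u+\nu\le\theta u+\nu+\delta\le0$, so $R_0'\le R_1'$. This verifies Assumption 2.

Now let $i$ be the larger of two individuals. The function
$$D_t(u)=\int_{\nu_j+t\delta_j}^{\nu_i+t\delta_i}g(\theta u+s)\,ds$$
is a positive mixture of functions that lean right at $\mu_i$. Furthermore, $\bar G(z+\delta)-\bar G(z)$ is nondecreasing in both arguments on $\{\delta\ge0,\ z+\delta\le0\}$. Its values at $(\theta\mu_j+\nu_j,\delta_j)$, $(\theta\mu_i+\nu_j,\delta_j)$, and $(\theta\mu_i+\nu_i,\delta_i)$ are $h_j$, $h_{ij}$, and $h_i$. This verifies Assumption 3, so Theorem 1 applies.

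For sharpness, take logistic $G$, the noise (A.6) with $p=p_0$, and constants $\nu,\delta$ with $\nu+\delta=-1$ and $\delta>0$. At propensity $p_0$, Lemma A.2 gives $C'=\int\rho_1w$. As $\theta\to0$, the treated outcome rate tends to $G(-1)<1/2$ and
$$\frac{C'}{H'}\to\kappa(p_0)\,\frac{g(-1)}{g(-1)-g(\nu)}.$$
The right side tends to $\kappa(p_0)$ as $\nu\to-\infty$. Taking one individual at propensity $p_0$ and another just above it completes the proof. □

**Proof of Theorem 2.** We first construct $V$. Let $\|d\|$ be the maximum of $|d|$ on $[0,q]$. On $[\varepsilon,q]$, the right side of the equation is Lipschitz in $V$, so there is a solution $V_\varepsilon$ with $V_\varepsilon(\varepsilon)=0$. Extend it by zero to $[0,\varepsilon]$.

The second term of the equation only moves negative values toward zero. Therefore $|V_\varepsilon(v)|\le v\|d\|$, and so $|V_\varepsilon'|\le2\|d\|$. The Arzelà–Ascoli theorem and dominated convergence yield a Lipschitz solution on $[0,q]$. It is unique: the right side is nonincreasing in $V$, so the squared difference of two solutions is nonincreasing.

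Next, fix any admissible noise. By (3), $y$ is nondecreasing and $y/v$ is nonincreasing. Hence $y$ is locally Lipschitz, with $0\le y'\le y/v$ almost everywhere. It follows that
$$(yV)'-y\,d=y'V+\frac yv\max\{-V,0\}\ \ge\ 0. \tag{A.10}$$
Since $y$ is bounded, $y(q)=q$, and $V(0)=0$, integration gives $\int_0^qy(v)d(v)\,dv\le qV(q)$. Together with (A.2), this shows that $C'$ is at least the right side of (8).

To attain the bound, define
$$y(v)=q\exp\left(-\int_v^q\frac{\mathbf 1[V(s)<0]}{s}\,ds\right).$$
Set $J=y/v$ on $(0,q]$, $J=1$ on $[q,1/2]$, and $J(1-v)=J(v)$. This $J$ is continuous, positive, and satisfies (3). So $Q(v)=\int_{1/2}^vJ$ defines an admissible distribution function $F$. Responses with $R_t'(u)=\rho_t(F(u-\mu))$ have the prescribed profiles. For this choice, (A.2) is an equality, and so is (A.10) almost everywhere. □

**Proof of Theorem 3.** Replacing $Y$ by $-Y$ preserves $r$, (L3), and all the claims, so assume $a>0$. Put $k_*=\inf_{p\in P}k(p,r)$.

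Suppose that $k_*\ge0$. Each $p\in P$ then satisfies either $p\ge1/2$ and $r\ge-1$, or $p\le1/2$ and $r\le0$. Parts (i) and (ii) of Lemma A.4 give $K\ge k_*$ throughout $P$. By (L3), any pair can be labeled so that $\Delta\mu=\mu_i-\mu_j\ge0$ and $\Delta A=A(x_i)-A(x_j)\ge0$. Since $k_*\le1$,
$$c_i-c_j=\Delta A+a\int_{\mu_j}^{\mu_i}K\,d\mu\ \ge\ k_*(\Delta A+a\Delta\mu)=k_*(h_i-h_j)\ \ge\ 0.$$
If $h_i=h_j$, then $\Delta A=\Delta\mu=0$, and so $c_i=c_j$. This proves the implication and the lower bound on the ratio. Lemma A.4(iii), applied at interior points of $P$, and the continuity of $k$ show that the infimum equals $k_*$.

If $k_*<0$, then $k(p,r)<0$ at some interior point of $P$. Lemma A.4(iii) then gives a model with a reversed pair. □

**Proof of Theorem 4.** The claims compare distributions, so we may take $Z'=Z$.

(a) If $h>\tau$, then (4) and (9) give $c-c(x_0)\ge\sqrt\gamma\,(h-\tau)$. Hence
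$$\hat h_{OM}-c(x_0)\ge\sqrt\gamma\,(\hat h_{EM}-\tau),$$
and OM treats whenever EM does. If $h<\tau$, the inequalities reverse, and OM withholds treatment whenever EM does. The argument involves one individual at a time.

(b) Order individuals by $h$, breaking ties by $c$ and then arbitrarily. Write $i\succ j$ when $i$ is higher. In that case $c_i-c_j\ge\sqrt\gamma\,(h_i-h_j)$, so
$$\hat h_{OM,i}-\hat h_{OM,j}\ge\sqrt\gamma\,(\hat h_{EM,i}-\hat h_{EM,j}).$$
If EM lists $i$ before $j$, then so does OM. Therefore, whenever the two lists disagree on a pair, OM's list agrees with $\succ$.

Transform EM's list into OM's by swapping adjacent pairs on which they disagree. Each swap moves some $i$ ahead of some $j$ with $h_i\ge h_j$.

Greedy allocation selects an individual exactly when that individual is outside the matroid span of those listed earlier. A swap shrinks the set of predecessors of $i$, enlarges that of $j$, and leaves all others unchanged. The number selected always equals the rank of the matroid. So the treated set either stays the same or has $j$ replaced by $i$. The total effect never decreases, which proves stochastic dominance.

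(c) By the sharpness in Theorem 1, there is a two-individual model with $\Delta h>0$ and $\Delta c<\sqrt\gamma\,\Delta h$. Let the coordinates of $Z$ be independent standard normals, with distribution function $\Phi$. With a budget of one, the probabilities of choosing wrongly under OM and EM satisfy
$$\Phi\big(-\Delta c/\sqrt{2\gamma}\big)>\Phi\big(-\Delta h/\sqrt2\big).$$
For the threshold rule, take the lower individual as $x_0$. The error probabilities for the other individual satisfy $\Phi(-\Delta c/\sqrt\gamma)>\Phi(-\Delta h)$. □

**Proof of Corollary 2.** Let $s_t=\mathbb P[Y^t=1\mid x]$ and $o_t=\mathbb P[Y=1\mid T=t,x]$. Monotonicity and (6) give $o_0\le s_0\le s_1\le o_1\le1/2$. Also, $o_1\le s_1/p$. Hence
$$\operatorname{Var}[\hat h_{OM}]=\frac{o_1(1-o_1)}{Np}+\frac{o_0(1-o_0)}{Nq}\le\frac{s_1(1-s_1)}{Np^2}+\frac{s_0(1-s_0)}{Nq}.$$
Dividing by $\operatorname{Var}[\hat h_{EM}]=2\,[s_1(1-s_1)+s_0(1-s_0)]/n$ gives the result. □

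**Proof of Theorem 5.** Put $k_0=k(p_0,r)$ and $\Lambda=\max\{1,1+r\}$, so that $0\le k_0\le1\le\Lambda$. Write $h=A+a\mu$ and $c=A+C(\mu)$, where $C$ is formed with $A=0$.

By Lemma A.4(i), $k_0a\le C'\le\Lambda a$ on the interval of indices with propensity in $[p_0,1)$. Extend $C$ continuously with slope $a$ outside that interval. Then $h$, $c$, $c-k_0h$, and $\Lambda h-c$ are all nondecreasing functions of $(\mu,A)$. So are $\pi_c$ and $\pi_h$. Therefore,
$$\Lambda\operatorname{Gain}(c)=\operatorname{Cov}(\pi_c,\Lambda h)\ \ge\ \operatorname{Cov}(\pi_c,c)\ \ge\ \operatorname{Cov}(\pi_h,c)\ \ge\ \operatorname{Cov}(\pi_h,k_0h)=k_0\operatorname{Gain}(h).$$
The first and third inequalities use association. The second holds because $\pi_c$ maximizes $\mathbb E[\pi c]$ among policies with mean $\beta$.

For sharpness, let $r\le0$, so that $\Lambda=1$. By Lemma A.4(iii), there are a noise distribution and two indices, with propensities above $p_0$, for which $\Delta C/(a\Delta\mu)$ is arbitrarily close to $k_0\le1/2$. Make the two indices equally likely. Independently, let $A$ equal $0$ or $s$ with equal probability, where $\Delta C<s<a\Delta\mu$.

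At budget $1/2$, ranking by $c$ treats those with $A=s$ and gains $s/4$. Ranking by $h$ treats those with the larger index and gains $a\Delta\mu/4$. Letting $s\downarrow\Delta C$ makes the ratio arbitrarily close to $k_0$. □
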